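# Federated Conflict-Free Multi-Objective Descent: A Tight Trade-off Between Exchanges and Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server that trains a $d$-dimensional model on $M$ objectives would like each update to lower all of them, at a rate close to that of the multi-gradient descent algorithm (MGDA). Collecting every gradient achieves this with $Md$ numbers per client. FedCMOO uploads only $\Theta(d)$ numbers, by choosing task weights from a compressed Jacobian. We ask how much of this saving is compatible with a guaranteed conflict-free step. For every fixed number $r$ of client–server exchanges, we prove that securing half of the MGDA rate, down to polynomially small stationarity levels, costs
$$d+M^2(d/M)^{1/\lceil r/2\rceil}$$
bits per client, up to one logarithmic factor. Thus two exchanges are no better than one, while three model-size exchanges handle about $d^{1/3}$ objectives and five handle about $d^{2/5}$. The lower bound holds for arbitrary randomized protocols. Our optimal algorithm does not output a weighted combination of the gradients, and we show that methods which do so need $\Omega(Md)$ bits for every fixed $r$.

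## 1 INTRODUCTION

In federated multi-objective optimization (FMOO), $N$ clients train one model $x\in\mathbb R^d$ on losses $f_1,\dots,f_M$, each of which is an average of local losses. Running federated averaging on a fixed weighted sum already finds a Pareto stationary point, but its steps can improve one task at the expense of another. MGDA (Fliege and Svaiter, 2000; Désidéri, 2012) avoids such conflicts by moving in the direction whose smallest rate of decrease is largest.

The federated version of Yang et al. (2023) uploads one vector per objective. Askin et al. (2025) reduce this cost with FedCMOO. Their server estimates the Gram matrix of the gradients from compressed messages, chooses weights, and collects one weighted update from each client. A two-way option spends an extra exchange to refine the estimate. Their analysis establishes convergence to Pareto stationarity, but does not address whether the individual steps avoid conflicts.

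We ask: *with a given number of exchanges, how much must the clients upload to obtain a step that lowers every objective at a constant fraction of the MGDA rate?*

Approximating the MGDA direction is not enough. If that direction has length $\gamma$, its inner product with a unit gradient can be as small as $\gamma^2$. Near stationarity, even a very small relative error can therefore make some loss increase.

**Contributions.** After discussing earlier work in Section 2 and the model in Section 3, we present the following results.

- We give a protocol, Sketch-and-Correct, that attains a $1-O(\varepsilon)$ fraction of the MGDA rate (Section 4, Theorem 1). With three exchanges and $M=o(d^{1/3})$, a client uploads $(1+o(1))d$ numbers in total.
- We prove a matching lower bound for every fixed number of exchanges, with no restriction on the form of the messages or the output (Theorem 2). This is our main result.
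- We prove that choosing coefficients for the gradients, as FedCMOO does, requires $\Omega(Md)$ bits merely to guarantee descent (Theorem 3).

The resulting costs, up to a logarithmic factor, are as follows.

| Exchanges | Upload per client | Objectives handled at model size |
|---|---|---|
| 1 or 2 | $Md$ | $1$ |
| 3 or 4 | $d+M^{3/2}d^{1/2}$ | $d^{1/3}$ |
| 5 or 6 | $d+M^{5/3}d^{1/3}$ | $d^{2/5}$ |
| $2k+1$ or $2k+2$ | $d+M^2(d/M)^{1/(k+1)}$ | $d^{k/(2k+1)}$ |

## 2 RELATED WORK

**Federated MOO.** Since FedCMOO, Zhao et al. (2026) have improved the convergence rate through variance reduction. Dehghanpour et al. (2026) compute weights from loss values, at a cost of $\Theta(d+M)$ per round. These works give upper bounds for reaching stationarity. We know of no earlier trade-off between exchanges and bits for a conflict-free step.

**Sketching.** Our weight iteration is the iterative Hessian sketch of Pilanci and Wainwright (2016), run with a single sketch. Our last step adapts an idea of Chowdhury et al. (2020), who build on Monteiro and O'Neal (2003): they repair an inexact linear solve inside an interior point method by a correction in the span of the sketch. We adapt this correction to the inequalities of MGDA and balance the sketch size against the number of exchanges. Theorem 2 shows that no protocol improves on this combination by more than a logarithmic factor.

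**Communication lower bounds.** The closest result is due to Dagan et al. (2019). They prove that finding a linear separator of $\Theta(d)$ points takes $\Omega(d^2)$ bits of one-way communication. We borrow their encoding of an orthogonality constraint by two nearly opposite points. Our bound covers $M\ll d$ and every fixed number of exchanges, for vectors that are shared additively among clients.

Li et al. (2023) study regression on additively shared data, and Vempala et al. (2020) and Ghadiri et al. (2024) study regression and linear programming with partitioned rows. Assadi et al. (2019) obtain round trade-offs for low-dimensional linear programs with many constraints. Arjevani and Shamir (2015) prove multi-round bounds for a structured class of algorithms and a one-round bound for general ones.

Our induction over exchanges follows the pattern of pointer chasing (Nisan and Wigderson, 1993). Drawing many vectors from one side of a communication rectangle is an idea from the Gap-Hamming proofs of Vidick (2012) and Sherstov (2012).

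## 3 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Delta_M$ for the probability simplex. At the current model, client $i$ holds a Jacobian $J_i\in\mathbb R^{d\times M}$. The global Jacobian $J=\frac1N\sum_iJ_i$ has columns $g_1,\dots,g_M$. If the clients hold stochastic Jacobians, all statements refer to those matrices.

**MGDA and steep directions.** Let $w^*$ minimize $\|Jw\|$ over $\Delta_M$, and put $v^*=Jw^*$ and $\gamma=\|v^*\|$. The model is Pareto stationary exactly when $\gamma=0$. The *margin* of $v\ne0$ is
$$\mu(v)=\min_\ell\ \langle g_\ell,v\rangle/\|v\|.$$
When $\gamma>0$, the largest margin is $\gamma$, and $v^*$ attains it. We call $v$ *conflict-free* if $\mu(v)>0$, and *$\alpha$-steep* if $\mu(v)\ge\alpha\gamma$. For $L$-smooth losses, a suitable step against an $\alpha$-steep direction lowers every loss by at least $\alpha^2\gamma^2/(2L)$.

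**Protocols.** An *$(r,C)$-protocol* consists of $r$ exchanges. In each one, all clients simultaneously upload $C$ bits each. A message may be any measurable function of the client's Jacobian, a shared random seed, and all messages of earlier exchanges. In particular, downloads are free. The server computes its output from the seed and the messages.

## 4 PROPOSED ALGORITHM

Sketch-and-Correct first chooses weights from a sketch of $J$ and collects the weighted gradient. It then asks each client for $M$ more numbers: the inner products of this tentative update with the client's gradients. These reveal the remaining conflicts. The server removes them by adding a vector in the row space of the sketch, since it already knows how such vectors act on every objective.

The parameters are an integer $k\ge0$, tolerances $\varepsilon,\delta\in(0,1/2]$, and a stationarity level $\gamma_0\in(0,1]$. For a large absolute constant $c_0$, set
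$$\bar M=M+\log\frac4\delta,\qquad m=\Big\lceil c_0\bar M\Big(\frac{d}{\varepsilon^2\bar M}\Big)^{1/(k+1)}\Big\rceil,\qquad \tau=\frac{\varepsilon^2\gamma_0^2}{c_0d}.$$
The seed specifies $S\in\mathbb R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries. If $m\ge d$, we instead take $m=d$ and $S=I$. Every uploaded number is clipped to $[-3\sqrt d,3\sqrt d]$ and rounded to a multiple of $\tau/d$.

> **Algorithm 1: Sketch-and-Correct**
>
> 1. Each client uploads $SJ_i$. The server averages these into $Y$.
> 2. The server sets $w^0=0$, $v^0=0$, $p^0=0$, and picks $w^1\in\arg\min_{w\in\Delta_M}\|Yw\|$.
> 3. For $j=1,\dots,k$:
>    - Each client uploads $J_iw^j$. The server averages these into $v^j$.
>    - Each client uploads $J_i^\top v^j$. The server averages these into $p^j$.
>    - The server picks $w^{j+1}\in\arg\min_{w\in\Delta_M}\ \langle p^j,w\rangle+\tfrac12\|Y(w-w^j)\|^2$.
> 4. Return $v=v^k+S^\top Y(w^{k+1}-w^k)$.

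The choice of $m$ balances two effects. Each weight update shrinks the error by about $\sqrt{M/m}$, while correcting through $S^\top$ magnifies the remaining error by about $\sqrt{d/m}$. The product $\sqrt{d/m}\,(M/m)^{k/2}$ must be small.

**Proposition 1 (Communication cost).** *Algorithm 1 uses $2k+1$ exchanges. Each client uploads $Mm+k(d+M)$ numbers, each of $O(\log(d/(\varepsilon\gamma_0)))$ bits. For $k=1$, this is $d+O\big(M\sqrt{\bar Md}/\varepsilon\big)$ numbers.*

This follows by counting the entries in lines 1 and 3.

## 5 THEORETICAL ANALYSIS

**Assumptions.** We use one normalization, and place no restriction on heterogeneity or on the conditioning of $J$.

**Assumption 1 (Bounded gradients).** Every column of every $J_i$ has norm at most $1$.

**Theorem 1 (Guarantee of Sketch-and-Correct).** *If $\gamma\ge\gamma_0$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
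$$\|v-v^*\|\le\varepsilon\gamma\qquad\text{and}\qquad\langle g_\ell,v\rangle\ge(1-\varepsilon)\gamma^2\quad\text{for all }\ell.$$
*In particular, $v$ is $\frac{1-\varepsilon}{1+\varepsilon}$-steep.*

**Proof.** See Appendix A.3.1.

For example, take exact gradients of $L$-smooth losses and $\varepsilon=1/10$. The step $x\leftarrow x-v/L$ then lowers every loss by at least $(0.9-1.1^2/2)\gamma^2/L\ge\gamma^2/(4L)$.

**Theorem 2 (Lower bound for all protocols).** *For each $r\ge1$ there is $c_r>0$ with the following property. Let $N\ge2$, $\alpha\in(0,1]$ and $1\le M\le\alpha^2d$. Suppose that, on every input with $\gamma\ge d^{-2}/N$, an $(r,C)$-protocol returns an $\alpha$-steep direction with probability at least $2/3$. Then*
$$C\ge c_r\Big(\alpha^2d+M^2\big(\alpha^2d/M\big)^{1/\lceil r/2\rceil}\Big).$$

**Proof.** See Appendix A.3.2.

The hard instance has three parts. A chain of Gaussian matrices, held alternately by two clients, keeps a small component of the answer hidden until the last exchange. A random embedding and a cancelling mask force every steep direction to contain that component. Finally, some additional random objectives force the output close to a subspace that is determined before the component can be announced.

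**Corollary 1 (Tight trade-off).** *Let $N\ge2$ and $M\le d/4$, and put $\Phi_r=d+M^2(d/M)^{1/\lceil r/2\rceil}$. Let $C_r$ be the least $C$ for which an $(r,C)$-protocol meets the requirement of Theorem 2 with $\alpha=1/2$. Then*
$$\Omega_r(\Phi_r)\le C_r\le O\big(\Phi_r\log(Nd)\big).$$

**Proof.** Apply Theorem 2. For the upper bound, apply Theorem 1 and Proposition 1 with $k=\lceil r/2\rceil-1$ and $\varepsilon=\delta=1/3$. ∎

The dependence on $\alpha$ also measures what short protocols lose. With two exchanges of $O(d\log d)$ bits and $M\le\sqrt d$, Theorem 2 forces $\alpha^2=O(\log d/M)$. The factor $M$ saved in communication is then lost, up to the logarithm, in the guaranteed decrease per step.

## 6 WEIGHT-BASED FEDERATED MOO

A *weight-based protocol* ends with the server naming coefficients $c\in\mathbb R^M$. Its direction is $Jc$, which we let the server receive exactly and for free. With one local step, FedCMOO has this form under both its one-way and two-way options. The following result shows that the correction in line 4 of Algorithm 1 cannot be replaced by a better choice of weights.

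**Theorem 3 (Cost of conflict-free weights).** *For each $r\ge1$ there are $c_r>0$ and $M_r$ with the following property. Let $N\ge2$ and $M_r\le M\le d$. Suppose that, on every input with $\gamma\ge d^{-r-1}/N$, a weight-based $(r,C)$-protocol produces a conflict-free direction with probability at least $2/3$. Then $C\ge c_rMd$.*

**Proof.** See Appendix A.3.3.

For $r=3$, $M=\Theta(d^{1/3})$ and polynomially many clients, weight-based protocols thus need $\Omega(d^{4/3})$ bits. Algorithm 1 uses $O(d\log d)$ bits on the same inputs. This is consistent with the convergence theorem for FedCMOO, which does not require individual steps to be conflict-free.

## 7 CONCLUDING REMARKS

We have determined, up to a logarithmic factor, the upload needed for a steep conflict-free step with any fixed number of exchanges. The lower bounds concern one step, at a model close to Pareto stationarity, with no prior information about the Jacobians. They leave open how much can be saved by reusing information across steps. Their constants also depend on $r$, so the case of growing $r$ is not settled. We have not tested the algorithm experimentally, and a practical version would need a faster sketch than a dense Gaussian matrix.

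# Appendix

## A PROOFS OF THE THEORETICAL RESULTS

### A.1 Definitions

Mutual information $I$ and differential entropy $h$ are in nats. For a vector or matrix, $O(t)$ denotes a term of norm $O(t)$. We use three standard facts.

- **(F1)** For $n\ge n'$, all singular values of an $n\times n'$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt{n'}+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** For $f\ge0$, we have $\mathbb Ef(X,Y)\le I(X;Y)+\log\mathbb Ee^{f(X',Y')}$, where $X',Y'$ are independent and have the laws of $X,Y$. This is the Donsker–Varadhan inequality.
- **(F3)** If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $v$ is a fixed unit vector, then $\Pr(\langle u,v\rangle\ge\alpha)\le e^{-\alpha^2d/2}$ (Ball, 1997).

**The Gaussian chain.** Both lower bounds use the following construction. Its parameters are integers $k\ge0$ and $m\ge q$, chosen independently of Algorithm 1. Put $K=k+1$ and $\rho=\sqrt{q/m}$.

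Let $u_0$ be a uniform unit vector in $\mathbb R^q$. Let $A_1,\dots,A_k,B_1,\dots,B_K\in\mathbb R^{m\times q}$ have $\mathcal N(0,1/m)$ entries, with everything independent. Define
$$W_0=u_0,\qquad W_{2j-1}=B_j,\qquad W_{2j}=A_j^\top,$$
and, for $0\le j\le2k+1$,
$$x_j=W_j\cdots W_1u_0,\qquad u_j=x_j/\|x_j\|.$$
The vector $u_j$ is uniform on the unit sphere of $\mathbb R^{n_j}$, where $n_j=q$ for even $j$ and $n_j=m$ for odd $j$.

**The least-squares problem.** Define $H:(\mathbb R^q)^K\to\mathbb R^q\oplus(\mathbb R^m)^K$ and a target $b$ by
$$Hz=\big(z_1,\ B_1z_1+A_1z_2,\ \dots,\ B_kz_k+A_kz_{k+1},\ B_Kz_K\big),\qquad b=(u_0,0,\dots,0).$$
The output blocks are numbered $0,\dots,K$. Write $H=H_1+H_2$, where $H_2$ contains the $B_j$ blocks and $H_1$ contains the rest. Let $z^*$ minimize $\|b-Hz\|$, and put $y^*=b-Hz^*$. Then $H^\top y^*=0$ and $\langle b,y^*\rangle=\|y^*\|^2$.

**Chain protocols.** Let $\omega$ and $Z$ be independent of each other and of the chain, where $\omega$ includes the seed. Put
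$$X_1=(W_0,W_2,\dots,W_{2k},Z),\qquad X_2=(W_1,W_3,\dots,W_{2k+1}).$$
A *chain protocol* is a $(2K,C)$-protocol with $C\le qm/(2000K)$, run on inputs of the following form. For $i=1,2$, the matrix $J_i$ is a function of $(\omega,X_i)$. All other clients hold zero. A client whose matrix violates Assumption 1 acts as if it held zero.

The messages of clients $3,\dots,N$ are determined by $\omega$ and earlier messages, so we omit them. The remaining transcript has entropy at most $4KC\le qm/500$.

Let $\mathcal F_j$ consist of $\omega$, the first $j$ exchanges, and $W_0,\dots,W_{j-1}$. Let $\mathcal G_j$ consist of $\mathcal F_j$ and the message sent in exchange $j+1$ by whichever of clients 1 and 2 does *not* hold $W_j$.

In the lower-bound arguments, implied constants may depend on $K$ and on nothing else.

### A.2 Intermediate Lemmas

The proofs are in Appendix A.4.

**Lemma 1 (Distance to a subspace).** *Let $u$ be a uniform unit vector in $\mathbb R^n$, with $n\ge8$. Let $V$ be a random subspace of dimension at most $n/4$. Then*
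$$\mathbb E\log\frac1{\operatorname{dist}(u,V)}\le\frac{2I(u;V)}n+O(1).$$

**Lemma 2 (One multiplication).** *Let $u$ be as in Lemma 1, and let $W\in\mathbb R^{n'\times n}$ have i.i.d. centered Gaussian entries. Suppose $u$ and $W$ are independent, and also conditionally independent given $\mathcal G$. Then*
$$\frac{I(Wu;\mathcal G,u)}{n'}\le\frac{2I(u;\mathcal G)}n+\frac{8I(W;\mathcal G)}{nn'}+O(1).$$

**Lemma 3 (One link per exchange).** *In a chain protocol with $q\ge8$, the following hold for $0\le j\le2k+1$. The variables $X_1,X_2$ are conditionally independent given $\mathcal G_j$, and $I(u_j;\mathcal G_j)=O(n_j)$.*

**Lemma 4 (Geometry of the chain).** *Suppose $\rho$ is sufficiently small and $q$ is sufficiently large, in terms of $K$. Put $a=(-1)^k2^{-K}$. With probability at least $0.99$:*

1. $\|H_1\|,\|H_2\|\le2$, $\ I\preceq H^\top H\preceq3I$, *and* $\frac12\le\|y^*\|\le1$;
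2. $z_K^*=ax_{2k}+O(\rho^K)$ *and* $y_K^*=-ax_{2k+1}+O(\rho^K)$;
3. $\|x_{2k}\|,\|x_{2k+1}\|\ge\rho^k/2$.

**Lemma 5 (Orthogonality confines the output).** *Let $Z\in\mathbb R^{d\times q}$ have independent $\mathcal N(0,1/d)$ entries, and let $m\ge20$. Let $v$ be a random unit vector that is conditionally independent of $Z$ given $\mathcal G$. There is a subspace $V$ of dimension at most $m/4$, generated from $\mathcal G$ and fresh randomness, such that*
$$\Pr\Big(\|Z^\top v\|_\infty\le\tfrac2d\ \text{ and }\ \operatorname{dist}(v,V)>\sqrt{m/d}\Big)\le\frac{5I(Z;\mathcal G)}{qm}+\frac1q.$$

### A.3 Proofs of Main Statements

#### A.3.1 Proof of Theorem 1

In this proof, implied constants are absolute and do not depend on $c_0$. Put $D=S^\top S-I$. Let $\zeta=6\sqrt{\bar M/m}$ if $S$ is Gaussian, and $\zeta=0$ if $S=I$.

In the Gaussian case, $m<d$ implies $\bar M<d$, and hence $m\ge c_0\bar M$. For large $c_0$, we therefore have $\zeta\le1/10$ and
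$$\sqrt{d/m}\,(2\zeta)^k=12^k\sqrt{d/\bar M}\,(\bar M/m)^{(k+1)/2}\le\varepsilon/\sqrt{c_0}.\tag{1}$$
Apply (F1) to $S$ and to its restriction to the range of $J$. With probability at least $1-\delta$,
$$\|S\|\le3\sqrt{d/m},\qquad|\langle Dy,y'\rangle|\le\zeta\|y\|\|y'\|\quad\text{for all }y,y'\in\operatorname{range}J.\tag{2}$$
These bounds are trivial when $S=I$. We work on this event, on which no uploaded number is clipped.

**Optimality conditions.** Put $e_j=Jw^j-v^*$, so that $\|e_0\|=\gamma$. For $0\le j\le k$, define
$$\tilde v^j=Jw^j+S^\top SJ(w^{j+1}-w^j)=Jw^{j+1}+D(e_{j+1}-e_j).$$
The columns of $Y-SJ$ have norm at most $\tau/\sqrt d$. Also $\|v^j-Jw^j\|\le\tau$ and $\|p^j-J^\top Jw^j\|_\infty\le2\tau$. Since $\|w^{j+1}-w^j\|_1\le2$, it follows that $\|v-\tilde v^k\|=O(\tau)$ and
$$\big\|p^j+Y^\top Y(w^{j+1}-w^j)-J^\top\tilde v^j\big\|_\infty=O(\tau).$$
The first-order optimality of $w^{j+1}$ now gives
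$$\langle\tilde v^j,\ Jw-Jw^{j+1}\rangle\ge-O(\tau)\qquad\text{for all }w\in\Delta_M.\tag{3}$$

**Contraction.** Take $w=w^*$ in (3). The optimality of $w^*$ gives $\langle v^*,e_{j+1}\rangle\ge0$. Together with (2), this yields
$$(1-\zeta)\|e_{j+1}\|^2\le\zeta\|e_j\|\|e_{j+1}\|+O(\tau).$$
Thus $\|e_{j+1}\|\le2\zeta\|e_j\|+O(\sqrt\tau)$, and by induction
$$\|e_j\|\le(2\zeta)^j\gamma+O(\sqrt\tau).\tag{4}$$

**The correction.** Put $\eta=\varepsilon/\sqrt{c_0}$, so that $\sqrt{d\tau}\le\eta\gamma$. We claim that
$$\|e_{k+1}\|+\|D(e_{k+1}-e_k)\|=O(\eta\gamma).\tag{5}$$
If $S=I$, this follows from $D=0$ and (4). Otherwise, (2) gives $\|Dy\|\le\|y\|+\|S\|\|Sy\|\le7\sqrt{d/m}\,\|y\|$ on the range of $J$, and (5) follows from (1) and (4).

By (5), $\|v-v^*\|=O(\eta\gamma)$. Next, take $j=k$ in (3), with $w$ the $\ell$-th vertex of the simplex. Since $\|Jw^{k+1}\|\ge\gamma$,
$$\langle g_\ell,v\rangle\ge\|Jw^{k+1}\|\big(\|Jw^{k+1}\|-O(\eta\gamma)\big)-O(\tau)\ge(1-O(\eta))\gamma^2.$$
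Choosing $c_0$ large proves both assertions. ∎

#### A.3.2 Proof of Theorem 2

We normalize the output so that $\|v\|=1$, replacing a zero output by a fixed unit vector.

**The term $\alpha^2d$.** Let all columns of $J_1$ equal one uniform unit vector $u$, and let the other clients hold zero. Then $\gamma=1/N$, and success means $\langle u,v\rangle\ge\alpha$. For each seed there are at most $2^{rC}$ possible outputs. By (F3), $2/3\le2^{rC}e^{-\alpha^2d/2}$. Since $\alpha^2d\ge1$, we get $C=\Omega(\alpha^2d/r)$.

The second term of the theorem is at most $M\alpha^2d$. We may therefore assume from now on that $M$ exceeds a constant of our choice, depending on $r$.

**Parameters.** Let $K=\lceil r/2\rceil$ and $k=K-1$. If $r$ is odd, add a dummy exchange. Let $\xi$ be the reciprocal of a large integer, to be chosen in terms of $K$. Set
$$q=\lfloor\xi^{2K+2}M\rfloor,\qquad m=\big\lfloor q(\xi^2\alpha^2d/q)^{1/K}\big\rfloor,\qquad\sigma=\sqrt{m/d}.$$
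After fixing $\xi$, we may assume that $q$ is as large as needed. From $M\le\alpha^2d$ we get $m\ge q/\xi^2$. Also $\sigma^2/\rho^{2k}=(q/d)(m/q)^K\le\xi^2\alpha^2$. Hence
$$\rho\le\xi,\qquad\sigma\le\xi\alpha\rho^k.\tag{6}$$
For fixed $\xi$, the product $qm$ has the order of the second term of the theorem. It thus suffices to derive a contradiction from $C\le qm/(2000K)$.

**The instance.** Enlarge the target space of $H$ to
$$\mathbb R^{n}=\mathbb R^q\oplus(\mathbb R^m)^K\oplus\mathbb R^{Kq},\qquad n=O(m).$$
Let $P$ embed $\mathbb R^{Kq}$ as the last summand. Draw $R\in\mathbb R^{d\times n}$ and $Z\in\mathbb R^{d\times q}$ with independent $\mathcal N(0,1/d)$ entries, and put
$$T_1=\big[R(H_1+\sqrt d\,P),\ Z\big],\qquad T_2=\big[R(H_2-\sqrt d\,P),\ 0\big],\qquad\kappa=\frac1{8\sqrt d}.$$
Then $T_1+T_2=[RH,Z]$.

Create one objective for each column index $l$ and each sign. Its gradients at clients 1 and 2 are
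$$\kappa\big(Rb/d\pm(T_1)_l\big)\qquad\text{and}\qquad\pm\kappa\,(T_2)_l,$$
where the subscript selects a column. The other clients hold zero. This gives $2(K+1)q\le M$ objectives, and we repeat one of them to reach $M$. With $\omega=(\text{seed},R)$, we obtain a chain protocol. The protocol itself sees $R$ only through the Jacobians.

By (F1), (6) and Lemma 4, the following event $\mathcal E$ has probability at least $0.98$: the conclusions of Lemma 4 hold, and all singular values of $[R,Z]$ lie in $[1/2,2]$. On $\mathcal E$, Assumption 1 holds and
$$\gamma\ge\frac{\kappa}{Nd}\operatorname{dist}\big(Rb,\operatorname{range}[RH,Z]\big)\ge\frac{\kappa\|y^*\|}{2Nd}\ge\frac{\kappa}{4Nd}\ge\frac1{Nd^2}.$$
Put $y=R^\top v$. If $\mathcal E$ holds and the protocol succeeds, then $\|y\|\le2$ and
$$\langle b,y\rangle/d-\big\|[RH,Z]^\top v\big\|_\infty\ge\alpha/(4d).$$
Consequently, with probability at least $0.65$, the event $\mathcal E$ holds together with
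$$\langle b,y\rangle\ge\alpha/4,\qquad\|H^\top y\|_\infty\le2/d,\qquad\|Z^\top v\|_\infty\le2/d.\tag{7}$$

**Step 1: the output contains the residual $y^*$.** Let $\mathcal L\subseteq\mathbb R^n$ be spanned by $b$ and the columns of $H_1+\sqrt dP$ and $H_2-\sqrt dP$. Condition on the chain, on $Z$ and on the seed. The inputs, and hence $v$, depend on $R$ only through its restriction to $\mathcal L$. The restriction of $R$ to $\mathcal L^\perp$ is an independent Gaussian matrix. Therefore
$$\mathbb E\operatorname{dist}(y,\mathcal L)^2\le n/d=O(\sigma^2).$$
By Markov's inequality, $\operatorname{dist}(y,\mathcal L)=O(\sigma)$ with probability at least $0.99$.

Assume this bound, $\mathcal E$ and (7). The space $\mathcal L$ is also spanned by $y^*$ and the columns of $H$ and $H_1+\sqrt dP$. We can thus write
$$y=\lambda y^*+Hz+(H_1+\sqrt dP)t+O(\sigma).$$
Applying $P^\top$ gives $\sqrt d\,\|t\|\le2+O(\sigma)$, so $\|t\|=O(\sigma)$. The vector $\bar y=y-PP^\top y$ therefore satisfies
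$$\bar y=\lambda y^*+Hz+O(\sigma).$$
By (7), $\|H^\top\bar y\|=\|H^\top y\|\le2\sqrt{Kq}/d=O(\sigma)$. Since $H^\top y^*=0$ and $H^\top H\succeq I$, we get $\|z\|=O(\sigma)$. Finally, (7) gives $\alpha/4\le\lambda\|y^*\|^2+O(\sigma)$. Using (6) with $\xi$ small, we conclude that
$$\lambda\ge\alpha/8,\qquad y_K=\lambda\big(-ax_{2k+1}+O(\rho^K)\big)+O(\sigma).\tag{8}$$

**Step 2: the output is close to a predetermined subspace.** Let $\mathcal G=\mathcal G_{2k+1}$. It contains every message except the last one of client 2. Hence $v$ is a function of $(\mathcal G,X_2)$. By Lemma 3, $v$ is conditionally independent of $Z$ given $\mathcal G$.

The matrix $Z$ is independent of $(\omega,W_0,\dots,W_{2k})$. So $I(Z;\mathcal G)$ is at most the entropy of the transcript, which is at most $qm/500$. Let $V$ be the subspace from Lemma 5. Outside an event of probability $0.02$, the last inequality of (7) implies $\operatorname{dist}(v,V)\le\sigma$.

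Let $U\subseteq\mathbb R^m$ be the projection of $R^\top V$ onto block $K$. It has dimension at most $m/4$, and is generated from $\mathcal G$ and fresh randomness. Lemma 3 gives $I(u_{2k+1};U)=O(m)$. By Lemma 1,
$$\mathbb E\log\frac1{\operatorname{dist}(u_{2k+1},U)}=O(1).\tag{9}$$

**Step 3: contradiction.** With probability at least $0.65-0.01-0.02>1/2$, we have $\mathcal E$, (8), and $\operatorname{dist}(y_K,U)\le\|R\|\sigma\le2\sigma$. Divide by $\lambda|a|\|x_{2k+1}\|$, and use $\|x_{2k+1}\|\ge\rho^k/2$ and (6). This gives
$$\operatorname{dist}(u_{2k+1},U)=O\Big(\rho+\frac{\sigma}{\alpha\rho^k}\Big)=O(\xi).$$
The logarithm in (9) is always nonnegative, so its expectation is at least $\frac12\log(1/\xi)-O(1)$. None of the implied constants depends on $\xi$. A sufficiently small $\xi$ contradicts (9). ∎

#### A.3.3 Proof of Theorem 3

Let $k=\lceil r/2\rceil$ and $K=k+1$, and pad the protocol with dummy exchanges to length $2K$. For a small constant $\xi$, set
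$$m=\Big\lfloor\frac d{K+1}\Big\rfloor,\qquad q=\Big\lfloor\frac{\xi^2M}{2K+2}\Big\rfloor,\qquad\theta=\frac{\rho^K}{\sqrt d}.$$
For large $M_r$, the integer $q$ is large and $\rho\le\xi$. The target space of $H$ has dimension at most $d$, so we regard it as a coordinate subspace of $\mathbb R^d$. For fixed $\xi$, the product $qm$ has order $Md$. Suppose that $C\le qm/(2000K)$.

For each column index $l$ and each sign, give client 1 the gradient $(\theta b\pm(H_1)_l)/3$ and client 2 the gradient $\pm(H_2)_l/3$. Repeat an objective to reach $M$, and give the other clients zero. This is a chain protocol in which $\omega$ is the seed and $Z$ is unused.

On the event of Lemma 4, Assumption 1 holds. Since $\rho\ge d^{-1/2}$, we also have
$$\gamma\ge\frac{\theta}{6N}\ge\frac{d^{-(K+1)/2}}{6N}\ge\frac{d^{-r-1}}N.$$

The direction has the form $Jc=\frac\theta{3N}(\lambda b-Hz)$, where $\lambda$ and $z$ are fixed linear functions of $c$. In particular, they are functions of $\mathcal F_{2k}$. If the direction is conflict-free, then
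$$\|H^\top(\lambda b-Hz)\|_\infty<\theta\,\langle b,\lambda b-Hz\rangle.$$
Put $e=z-\lambda z^*$, so that $\lambda b-Hz=\lambda y^*-He$. Since $Kq\le d$,
$$\|e\|\le\|H^\top He\|<\rho^K\big(\lambda\|y^*\|^2+2\|e\|\big).$$
For $\xi\le1/4$, this implies $\lambda>0$ and $\|e\|\le2\lambda\rho^K$. By Lemma 4, $z_K/\lambda=ax_{2k}+O(\rho^K)$. Hence, with probability greater than $1/2$,
$$\operatorname{dist}(u_{2k},\operatorname{span}z_K)=O(\xi).$$
On the other hand, Lemmas 1 and 3 give $\mathbb E\log\big(1/\operatorname{dist}(u_{2k},\operatorname{span}z_K)\big)=O(1)$. These two statements are incompatible for small $\xi$. ∎

### A.4 Proofs of Intermediate Lemmas

**Proof of Lemma 1.** Fix a subspace $V_0$ of dimension $l\le n/4$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Then $\operatorname{dist}(g,V_0)$ has the $\chi_{n-l}$ law. It is the product of the independent variables $\|g\|$ and $\operatorname{dist}(g/\|g\|,V_0)$. The formula $\mathbb E\chi_\nu^{-t}=2^{-t/2}\Gamma(\frac{\nu-t}2)/\Gamma(\frac\nu2)$ gives
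$$\mathbb E\operatorname{dist}(u,V_0)^{-n/2}=\frac{\Gamma(n/4-l/2)\,\Gamma(n/2)}{\Gamma(n/2-l/2)\,\Gamma(n/4)}.$$
All four arguments lie in $[n/8,n/2]$, where $\log\Gamma(x)=x\log n+O(n)$. The arguments in the numerator and in the denominator have the same sum, so the ratio is $e^{O(n)}$. Now apply (F2) with $f=\frac n2\log(1/\operatorname{dist}(u,V))$. ∎

**Proof of Lemma 2.** We may assume that the right-hand side is finite and, by scaling, that $W$ is standard Gaussian. Let $s=\lfloor n/4\rfloor\ge n/8$. Given $\mathcal G$, draw independent copies $u^1,\dots,u^s$ of $u$, independently of $W$. Each triple $(\mathcal G,W,u^l)$ has the law of $(\mathcal G,W,u)$.

Let $t_l=\operatorname{dist}(u^l,\operatorname{span}(u^1,\dots,u^{l-1}))$. Data processing gives $I(u^l;u^1,\dots,u^{l-1})\le I(u;\mathcal G)$. By Lemma 1,
$$\mathbb E\log t_l\ge-2I(u;\mathcal G)/n-O(1).\tag{10}$$
Write $\bar U=[u^1,\dots,u^s]=Q\Theta$, where $Q$ has orthonormal columns and $\Theta$ is triangular with diagonal $(t_l)$. Conditioning reduces entropy and entropy is subadditive, so
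$$s\,h(Wu\mid\mathcal G,u)\ge h(W\bar U\mid\mathcal G,\bar U)=h(WQ\mid\mathcal G,\bar U)+n'\sum_l\mathbb E\log t_l.\tag{11}$$

Complete $Q$ to an orthogonal matrix $[Q,Q']$, as a function of $\bar U$. Then
$$\tfrac{nn'}2\log(2\pi e)-I(W;\mathcal G)=h(W\mid\mathcal G,\bar U)\le h(WQ\mid\mathcal G,\bar U)+h(WQ').$$
Comparison with the standard Gaussian density gives
$$h(WQ')\le\tfrac{n'(n-s)}2\log(2\pi)+\tfrac12\mathbb E\|WQ'\|_F^2\le\tfrac{n'(n-s)}2\log(2\pi)+\tfrac{nn'}2.$$
Thus $h(WQ\mid\mathcal G,\bar U)\ge\frac{n's}2\log(2\pi)-I(W;\mathcal G)$. Substitute this and (10) into (11), and divide by $s$. Subtracting the result from $h(Wu)=\frac{n'}2\log(2\pi e)$ proves the lemma. ∎

**Proof of Lemma 3.** The variables $X_1,X_2$ are independent given $\mathcal F_0=\omega$. Conditional independence is preserved when we reveal a function of one $X_i$ and of what is already revealed. Each $\mathcal F_j$ and $\mathcal G_j$ arises from $\mathcal F_0$ by such steps. This proves the first claim, and also its analogue for $\mathcal F_j$.

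Fix $j$. Let $X'$ be whichever of $X_1,X_2$ contains $W_j$, and let $X$ be the other. The vector $u_j$ is a function of $(\mathcal F_j,X')$. The extra message in $\mathcal G_j$ is a function of $(\mathcal F_j,X)$. Hence
$$I(u_j;\mathcal G_j)=I(u_j;\mathcal F_j)=:n_j\beta_j,\qquad\beta_0=0.$$

Now let $j\le2k$. The matrix $W_{j+1}$ belongs to $X$, so it is independent of $(X',u_j)$ given $\mathcal G_j$. Moreover, $\mathcal F_{j+1}$ is a function of $(\mathcal G_j,X')$. Therefore
$$I(u_{j+1};\mathcal F_{j+1})\le I(W_{j+1}u_j;\mathcal G_j,u_j,X')=I(W_{j+1}u_j;\mathcal G_j,u_j).$$
Since $W_{j+1}$ is independent of $(\omega,W_0,\dots,W_{j-1})$, the transcript bound gives $I(W_{j+1};\mathcal G_j)\le qm/500$. Also, $W_{j+1}$ is independent of $u_j$, and $n_jn_{j+1}=qm$. Lemma 2 now yields $\beta_{j+1}\le2\beta_j+O(1)$. The second claim follows by induction. ∎

**Proof of Lemma 4.** Apply (F1) with $t=\sqrt q$ to $B_K$ and to each $m\times2q$ matrix $[A_j,B_j]$. With probability at least $1-2Ke^{-q/2}$, all the matrices
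$$A_j^\top A_j-I,\qquad B_j^\top B_j-I,\qquad A_j^\top B_j$$
have norm $O(\rho)$. On this event, $\|H_1\|,\|H_2\|\le2$ and $H^\top H=2I+E$ with $\|E\|=O(\rho)$. The matrix $E$ is block tridiagonal, and its $(j+1,j)$ block is $A_j^\top B_j$.

Since $H^\top b=(u_0,0,\dots,0)$,
$$z^*=\tfrac12\sum_{j\ge0}(-E/2)^j\,(u_0,0,\dots,0).$$
The $(K,1)$ block of $E^j$ vanishes for $j<k$. For $j=k$, it equals $A_k^\top B_k\cdots A_1^\top B_1$. The terms with $j>k$ sum to $O(\rho^K)$. This gives the formula for $z_K^*$, and the formula for $y_K^*=-B_Kz_K^*$ follows.

The same series gives $z_1^*=u_0/2+O(\rho)$. Hence $\|y^*\|^2=1-\langle u_0,z_1^*\rangle=\frac12+O(\rho)$, which completes parts 1 and 2.

For part 3, the ratio $\|x_j\|/\|x_{j-1}\|$ has the law of $\chi_m/\sqrt m$ for odd $j$, and of $\rho\chi_q/\sqrt q$ for even $j$. As $q\to\infty$, both $\|x_{2k}\|/\rho^k$ and $\|x_{2k+1}\|/\rho^k$ therefore tend to $1$ in probability, uniformly in $m\ge q$. ∎

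**Proof of Lemma 5.** Let $s=\lfloor m/4\rfloor\ge m/5$. Given $\mathcal G$, draw independent copies $v^1,\dots,v^s$ of $v$ using fresh randomness. Put $V_l=\operatorname{span}(v^1,\dots,v^{l-1})$, and let $V=V_l$ for a uniformly random $l\in\{1,\dots,s\}$. Define the events
$$E_l=\big\{\|Z^\top v^l\|_\infty\le2/d,\ \ \operatorname{dist}(v^l,V_l)>\sqrt{m/d}\big\}.$$
By conditional independence, $(Z,v,V_l)$ and $(Z,v^l,V_l)$ have the same law. The probability in the lemma is thus $\frac1s\sum_l\Pr(E_l)$.

Consider the product law, under which $Z$ is independent of $(v^1,\dots,v^s)$. Condition on these vectors and on $Z^\top v^1,\dots,Z^\top v^{l-1}$. If $\operatorname{dist}(v^l,V_l)>\sqrt{m/d}$, the $q$ coordinates of $Z^\top v^l$ are independent Gaussians with standard deviation at least $\sqrt m/d$. Each lies in $[-2/d,2/d]$ with probability at most $4/\sqrt{2\pi m}\le1/e$.

The conditional probability of $E_l$ is therefore at most $e^{-q}$. Iterating over $l$ gives $\mathbb E\exp\big(q\sum_l\mathbf 1_{E_l}\big)\le2^s$ under the product law. By (F2) and data processing, under the true law,
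$$q\sum_l\Pr(E_l)\le I(Z;v^1,\dots,v^s)+s\log2\le I(Z;\mathcal G)+s.$$
Dividing by $qs$ proves the lemma. ∎
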